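# On the maximum bias of multivariate S-estimators: point masses need not be least favourable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the influence function describes the bias of S-functionals of location and covariance in dimension $p\ge2$. The model is elliptical with a smooth, strictly decreasing generator, and the loss $\rho$ is nondecreasing, continuous at zero and eventually constant. The usual formula for the influence function holds almost everywhere for every such $\rho$. It gives the maximum bias of location to first order when $\rho$ is Lipschitz. Otherwise the bias is of a larger order, which we determine. If $\rho$ is Lipschitz near zero, point masses can be asymptotically least favourable only if $\rho$ is Hölder continuous of every order below one. For the minimum volume ellipsoid at the normal model, with any fixed contamination below 50% and $p$ sufficiently large, we find the maximum bias over all contaminations exactly. As $p\to\infty$, it exceeds the worst point mass bias by a factor asymptotic to $\sqrt{p/e}$ for location and to $4/e$ for the condition number.

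*Key words and phrases.* S-estimators, influence function, maximum bias, minimum volume ellipsoid.

## 1. Introduction and preliminaries

Davies (1987) studied multivariate S-estimators for a class of monotone losses $\rho$ that contains the step function of Rousseeuw's (1985) minimum volume ellipsoid (MVE). For twice differentiable $\rho$, Lopuhaä (1989) showed that S-functionals solve M-equations and deduced that they have a bounded influence function. Lopuhaä, Gares and Ruiz-Gazen (2022) extended this to structured covariances, again for smooth $\rho$.

The influence function (Hampel, 1974) only involves contamination by a point mass. Its relation to the maximum bias over all contaminations is discussed by He and Simpson (1993). For regression S-estimators, Martin, Yohai and Zamar (1989) found the maximum bias, and there it is approached by point masses. For the multivariate MVE, the computations known to us restrict the contamination to point masses from the start; see Yohai and Maronna (1990) for covariance and Adrover and Yohai (2002) for location.

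In this paper we first remove the smoothness of $\rho$ from Lopuhaä's formula, at the price of a smooth model density. We show that Lipschitz continuity is the exact limit up to which the formula describes the maximum bias. Next we show that shortly beyond this limit point masses cease to be the worst case, in every dimension $p\ge 2$. Finally, we solve the unrestricted maximum bias problem for the MVE at high-dimensional normal distributions. The resulting gap of order $\sqrt p$ also occurs for some losses that satisfy all of Lopuhaä's conditions. The proofs are collected in the Appendix.

We write $d(x;t,\mathbf C)=\{(x-t)^T\mathbf C^{-1}(x-t)\}^{1/2}$, and $\Delta_x$ for the point mass at $x$. Ellipsoids are closed. By $a\sim b$ we mean $a/b\to1$, and by $a\asymp b$ that $a/b$ stays between two positive constants. The letter $C$ denotes positive constants that may change from line to line.

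## 2. Definitions

**2.1. S-functionals.** Throughout, $p\ge2$ and the following conditions hold.

**(R)** The function $\rho:\mathbb R\to[0,1]$ is nondecreasing, left-continuous and continuous at $0$. It equals $0$ on $(-\infty,0]$ and $1$ on $(c_0,\infty)$, for some finite $c_0$.

**(F)** The distribution $F$ has density $f(\|x\|^2)$, where $f$ is twice continuously differentiable on $[0,\infty)$ and $f'<0$.

By affine equivariance, the results carry over to the elliptical distributions generated by $f$. Put $b=\int\rho(\|x\|)\,dF(x)\in(0,1)$.

**Definition 2.1.** An *S-solution* at a distribution $P$ is a pair $(t,\mathbf C)$, with $\mathbf C$ positive definite, that minimizes $\det\mathbf C$ subject to
$$\int\rho(d(x;t,\mathbf C))\,dP(x)\le b. \tag{2.1}$$

**Example 2.1.** Let $\rho_a(y)=1-(1-y^2/c_0^2)_+^a$ for $y\ge0$, where $a>0$. The case $a=3$ is Tukey's biweight.

**Example 2.2.** For $\rho(y)=\mathbf 1\{y>c\}$, the set $\{x:d(x;t,\mathbf C)\le c\}$ is a smallest ellipsoid with probability at least $1-b$. This is the MVE.

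**2.2. Maximum bias.** The only S-solution at $F$ is $(0,\mathbf I)$. For $h<\min(b,1-b)$, solutions exist at every distribution $(1-h)F+hG$; see Lemma A.1.

**Definition 2.2.** The *maximum bias* $B(h)$ is the supremum of $\|t\|$ over all distributions $G$ and all S-solutions at $(1-h)F+hG$. The corresponding supremum of the condition number of $\mathbf C$ is $\Gamma(h)$. When $G$ is restricted to point masses we write $B_\Delta(h)$ and $\Gamma_\Delta(h)$.

## 3. Influence function and order of the bias

Let $S_p$ be the surface area of the unit sphere in $\mathbb R^p$, and define the positive constants
$$\beta=-\frac{2S_p}{p}\int y^pf'(y^2)\,d\rho(y),\qquad \gamma=-\frac{4S_p}{p(p+2)}\int y^{p+2}f'(y^2)\,d\rho(y),$$
$$\kappa=S_p\int y^pf(y^2)\,d\rho(y).$$

**Theorem 3.1.** *Let $x=y\xi$, with $y>0$ and $\|\xi\|=1$, and suppose that $\rho$ has a finite derivative $\psi(y)$ at the point $y$. Then any S-solutions $(t_h,\mathbf C_h)$ at $(1-h)F+h\Delta_x$ satisfy, as $h\downarrow0$,*
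$$\frac{t_h}{h}\to\frac{\psi(y)}{\beta}\,\xi,\qquad \frac{\mathbf C_h-\mathbf I}{h}\to\frac{2\psi(y)y}{\gamma}\Big(\xi\xi^T-\frac1p\mathbf I\Big)+\frac{2(\rho(y)-b)}{\kappa}\,\mathbf I. \tag{3.1}$$
*In particular, the influence function exists at almost every $x$.*

For smooth $\rho$, integration by parts turns (3.1) into Corollary 5.2 of Lopuhaä (1989). To see what the formula says about bias, put
$$\omega(r)=\sup_y\{\rho(y+r)-\rho(y)\},\qquad \delta(h)=\sup\{r>0:r^2\le h\,\omega(r)\}.$$

**Theorem 3.2.** *As $h\downarrow0$, the following hold.*

(i) *$B(h)\asymp B_\Delta(h)\asymp\delta(h)$. In particular, $B(h)=O(h)$ if and only if $\rho$ is Lipschitz.*

(ii) *If $\rho$ is Lipschitz, then $B(h)\sim B_\Delta(h)\sim(h/\beta)\operatorname{ess\,sup}\psi$.*

**Example 3.1.** If $\omega(r)\asymp r^a$ with $0\le a\le1$, then $B(h)\asymp h^{1/(2-a)}$. This covers $\rho_a$ for $a\le1$. It also covers the MVE, whose exponent $\frac12$ is familiar from the shortest half (Davies, 1993).

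Now let $\rho$ be the average of the biweight and a Cantor function on $[c_0/2,c_0]$. This loss is continuous and strictly increasing on $[0,c_0]$, and its influence function is bounded outside a null set. Nevertheless its bias has order $h^{1/(2-a)}$ with $a=\log2/\log3$.

## 4. Point masses under small contamination

By Theorem 3.2, point masses always produce the right order of bias, and for Lipschitz $\rho$ they also produce the right constant. The second statement cannot be extended much further.

**Theorem 4.1.** *Suppose that $\rho$ is Lipschitz in a neighbourhood of $0$. If $B(h)\sim B_\Delta(h)$ as $h\downarrow0$, then $\omega(r)=O(r^a)$ as $r\downarrow0$, for every $a<1$.*

Thus point masses are asymptotically least favourable for $\rho_a$ if and only if $a\ge1$. The proof only uses contamination at two points. For the MVE we can quantify the loss.

**Theorem 4.2.** *Let $\rho(y)=\mathbf 1\{y>c\}$ and $N_p=(p^2+3p-2)/(2p)$. Then, as $h\downarrow0$,*
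$$B_\Delta(h)\sim\Big(\frac{2h}{\beta N_p}\Big)^{1/2},\qquad \Big(\frac23\Big)^{1/2}-o(1)\le\frac{B(h)}{(2h/\beta)^{1/2}}\le1+o(1).$$

The resulting bounds on $B/B_\Delta$ depend neither on $f$ nor on $c$. Some values are given in Table 1.

**Table 1.** *Limiting bounds on $B(h)/B_\Delta(h)$ for the MVE as $h\downarrow0$*

| $p$ | 2 | 3 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|
| lower, $(2N_p/3)^{1/2}$ | 1.15 | 1.33 | 1.59 | 2.07 | 2.76 | 4.20 |
| upper, $N_p^{1/2}$ | 1.41 | 1.63 | 1.95 | 2.53 | 3.38 | 5.15 |

**Remark 4.1.** We do not determine the exact constant for $B(h)$ in Theorem 4.2. Theorem 4.1 leaves open the losses that are Hölder of every order below one without being Lipschitz.

## 5. The minimum volume ellipsoid under fixed contamination

Let $F=\Phi$ be the standard normal distribution and consider the MVE with $b=\frac12$. Fix $0<h<\frac12$. Put $\alpha=(1-2h)/(2-2h)$, and let $z>0$ be the $(1-\alpha)$-quantile of the univariate standard normal distribution.

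An MVE $E$ of $(1-h)\Phi+hG$ must have $\Phi(E)\ge\alpha$. Its volume cannot exceed that of the centred ball with normal probability $1-\alpha$, since that ball is feasible for every $G$. Let $\mathcal E$ be the class of all ellipsoids with these two properties. The two conditions are the analogue of those used by Martin, Yohai and Zamar (1989) in regression. In high dimensions they are sharp, but point masses do not attain them.

**Theorem 5.1.** *Fix $0<h<\frac12$ and consider the MVE with $b=\frac12$ at the normal model.*

(i) *There is a $p_0(h)$ such that, for $p\ge p_0(h)$, $B(h)$ equals the largest norm of the centre of an ellipsoid in $\mathcal E$, and $\Gamma(h)$ equals the largest squared ratio of two semi-axes of an ellipsoid in $\mathcal E$. Each is attained by a contamination that is uniform on the $2^p$ vertices of a parallelepiped.*

(ii) *As $p\to\infty$,*
$$B(h)\sim e^{z\sqrt{2p}},\qquad B_\Delta(h)\sim\sqrt{e/p}\;e^{z\sqrt{2p}},$$
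$$\Gamma(h)\sim4\,e^{2z\sqrt{2p}},\qquad \Gamma_\Delta(h)\sim e\cdot e^{2z\sqrt{2p}}.$$

The proof shows that (ii) remains true under any rule for choosing among tied solutions. At a fixed $h$, the gap does not require a discontinuous loss.

**Corollary 5.2.** *Fix $0<h<\frac12$ and $\eta>0$. For every sufficiently large $p$ there is a loss satisfying conditions (R1)–(R3) of Lopuhaä (1989), with $\sup\rho=1$ and $b=\frac12$, such that at the normal model*
$$B(h)\ge(1-\eta)\sqrt{p/e}\;B_\Delta(h).$$

These S-functionals have a bounded influence function and breakdown point 50%. Their losses are steep, and we make no such claim for the biweight.

## APPENDIX

Write $\mathbf C=\exp(2A+2s\mathbf I)$, with $A$ symmetric and $\operatorname{tr}A=0$, and put $u=(t,A)$. Then
$$d(x;u,s)=e^{-s}\|e^{-A}(x-t)\|,$$
and an S-solution minimizes $s$ subject to (2.1). We use the inner product $\langle u,u'\rangle=t^Tt'+\operatorname{tr}AA'$ and the notation
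$$M(u,s)=\int\rho(d(x;u,s))\,dF(x),\qquad Hu=(\beta t,\gamma A),\qquad Q(u)=\langle u,Hu\rangle.$$
For a unit vector $\xi$, put
$$k(y,\xi)=\big(\xi,\;y(\xi\xi^T-\mathbf I/p)\big),\qquad K(y)=\langle k,H^{-1}k\rangle=\frac1\beta+\frac{(p-1)y^2}{p\gamma}.$$
Until the proof of Theorem 5.1, $p$, $\rho$ and $F$ are fixed and $h\downarrow0$.

**Lemma A.1.** *The function $M$ is twice continuously differentiable, and its Hessian in $u$ at the origin is $H$. As $(u,s)\to0$,*
$$M(u,s)=M(0,s)+\tfrac12Q(u)+o(\|u\|^2),\qquad M(0,s)=b-\kappa s+o(s), \tag{A.1}$$
*and $\nabla_uM=Hu+o(\|u\|)$ and $\nabla_tM=\beta t+o(\|t\|)$.*

*For $h<\min(b,1-b)$, solutions $(u,s)$ at $(1-h)F+hG$ exist. Uniformly in $G$ they satisfy $u=O(\sqrt h)$ and $s_-\le s\le s_+$, where $s_\pm=O(h)$ do not depend on $G$. Moreover, for every $v$,*
$$(1-h)M(u,s)+h\!\int\!\rho(d(x;u,s))\,dG\;\le\; b\;\le\;(1-h)M(v,s)+h\!\int\!\rho(d(x;v,s)+)\,dG, \tag{A.2}$$
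*where $\rho(y+)$ denotes the limit from the right.*

**Proof.** A change of variables gives
$$1-M(u,s)=e^{ps}\int\!\!\int_{\|x\|\le y}f(\|t+e^se^Ax\|^2)\,dx\,d\rho(y).$$
This shows that $M$ is twice continuously differentiable. Among sets of a given volume, the centred ball is the only one with maximal $F$-probability, up to null sets. Hence $M(u,s)>M(0,s)$ for $u\ne0$, and $\nabla_uM(0,s)=0$. By symmetry, also $\nabla_tM=0$ whenever $t=0$.

At $s=0$, the second order part of the integrand, averaged over the sphere $\|x\|=r$, is
$$\|t\|^2\Big(f'+\frac{2r^2f''}{p}\Big)+\operatorname{tr}A^2\Big(\frac{2r^2f'}{p}+\frac{4r^4f''}{p(p+2)}\Big),$$
with $f'$ and $f''$ evaluated at $r^2$. After multiplication by $r^{p-1}$, the brackets are the derivatives of $r^pf'(r^2)/p$ and $2r^{p+2}f'(r^2)/(p(p+2))$. This identifies the Hessian. Differentiating $M(0,s)=\int F\{\|x\|>ye^s\}\,d\rho(y)$ at $0$ gives $-\kappa$. The expansions follow.

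The function $M(0,\cdot)$ decreases strictly from $1$ to $0$. Define $s_\pm$ by $(1-h)M(0,s_-)=b$ and $(1-h)M(0,s_+)=b-h$. The point $(0,s_+)$ is feasible for every $G$, so we may restrict attention to
$$\{(u,s):s_-\le s\le s_+,\ M(u,s)\le b/(1-h)\}.$$
This set is compact, because an ellipsoid of bounded volume has small probability when it is very thin or far away. The left side of (2.1) is lower semicontinuous by Fatou's lemma, so a solution exists. As $h\downarrow0$ the compact sets decrease to $\{0\}$, and (A.1) gives the stated orders.

The first inequality in (A.2) is feasibility. For the second, note that $(v,s')$ is infeasible for $s'<s$, and let $s'\uparrow s$. □

**Proof of Theorem 3.1.** Put $k=k(y,\xi)$. Both $\rho(d(x;u,s))$ and $\rho(d(x;u,s)+)$ equal
$$\rho(y)-\psi(y)(\langle k,u\rangle+ys)+o(\|u\|+|s|).$$
Taking $v=0$ in (A.2) gives $\|u\|^2\le Ch(\|u\|+h)$, so $u=O(h)$. Taking $v=h\psi(y)H^{-1}k$ then gives $Q(u-v)=o(h^2)$. Taking $v=u$ gives $\kappa s=h(\rho(y)-b)+o(h)$. These are the relations (3.1). The last assertion holds because a monotone function is differentiable almost everywhere. □

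When $\rho$ has no derivative we use parabolas in place of tangents, as in the proximal construction of Moreau (1965). For $\sigma,\lambda>0$, call $(y,\sigma,\lambda)$ a *contact* if
$$\rho(y+r)\ge\rho(y)+\sigma r-\frac{r^2}{2\lambda}\qquad\text{for all }r\in\mathbb R. \tag{A.3}$$
A contact has $0\le y\le c_0$ and, by taking $r=\lambda\sigma$, also $\lambda\sigma^2\le2$. It remains a contact when $\lambda$ is decreased. Therefore
$$\ell(h)=\sup\{\sigma:(y,\sigma,hK(y))\text{ is a contact for some }y\}$$
is finite and nonincreasing in $h$.

**Lemma A.2.** *The ratio $\delta(h)/h$ tends to the Lipschitz constant of $\rho$, finite or infinite. For each fixed $a>0$ and all small $h$, we have $\ell(ah)\ge\delta(h)/(Ch)$.*

**Proof.** We have $\omega(r')\le\lceil r'/r\rceil\omega(r)$ for all $r,r'>0$. Hence $\omega(r)/r\to\sup_{r'}\omega(r')/r'$ as $r\downarrow0$. Since $\delta(h)\le\sqrt h$, the first assertion follows.

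Suppose that $r,\lambda,\sigma_0>0$ satisfy
$$(r+\lambda\sigma_0)^2<2\lambda\omega(r). \tag{A.4}$$
Choose $y_1$ such that (A.4) holds with $\rho(y_1+r)-\rho(y_1)$ in place of $\omega(r)$, and put $y^*=y_1+r+\lambda\sigma_0$. The lower semicontinuous function $\rho(y)+(y-y^*)^2/(2\lambda)$ has a minimizer $y$. Its value at $y_1$ is less than $\rho(y_1+r)$, so $y<y_1+r$. Minimality says precisely that $(y,\sigma,\lambda)$ is a contact, with $\sigma=(y^*-y)/\lambda>\sigma_0$.

Now take $\lambda=ahK(c_0)$ and $r=\delta/n$, where $\delta=\delta(h)$. Then $\omega(r)\ge\omega(\delta)/n\ge\delta^2/(nh)$. So (A.4) holds with $\sigma_0=r/\lambda$ for any fixed integer $n>2/(aK(c_0))$. As $K(y)\le K(c_0)$, we obtain $\ell(ah)\ge\sigma_0$. □

The next lemma turns contacts into contaminations.

**Lemma A.3.** *Fix $0<\eta<1$. For each small $h$, let $(y,\sigma,\lambda)$ be a random contact and $\xi$ a random unit vector, and put $k=k(y,\xi)$. Suppose that $\mathbb E\sigma\to\infty$ and that*
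$$h\,\mathbb E\big[\langle k,w\rangle^2/\lambda\big]\le(1-\eta)Q(w)\qquad\text{for all }w. \tag{A.5}$$
*Then there is a distribution $G$, the law of a function of $(y,\xi)$, for which every solution at $(1-h)F+hG$ satisfies*
$$t=(h/\beta)\,\mathbb E[\sigma\xi]+o(h\,\mathbb E\sigma).$$

**Proof.** Put $m=h\mathbb E\sigma$ and $u^*=(t^*,A^*)=hH^{-1}\mathbb E[\sigma k]$. Summing (A.5) over the coordinate vectors $w=(e_i,0)$ gives $h\mathbb E(1/\lambda)\le p\beta$. Since $\lambda\sigma^2\le2$, the Cauchy–Schwarz inequality gives $m=O(\sqrt h)$. Also $u^*=O(m)$ and $h=o(m)$.

Let $G$ be the law of $x=t^*+ye^{s_--h}e^{A^*}\xi$. Let $(u,s)$ be a solution and put $w=u-u^*$. Because $s>s_--h$, we have $\rho(d(x;u^*,s)+)\le\rho(y)$. On the other hand,
$$d(x;u,s)\ge e^{-s}\xi^Te^{-A}(x-t)\ge y+r,\qquad r=-\langle k,w\rangle-Ch.$$
Use (A.2) with $v=u^*$, then (A.3), and finally (A.5) together with $r^2\le(1+\eta)\langle k,w\rangle^2+O(h^2)$. This gives
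$$
\begin{aligned}
(1-h)\{M(u,s)-M(u^*,s)\}&\le h\,\mathbb E\big[-\sigma r+r^2/(2\lambda)\big]\\
&\le\langle Hu^*,w\rangle+\tfrac12(1-\eta^2)Q(w)+O(hm+h^2).
\end{aligned}
$$
By (A.1), the left side is $\langle Hu^*,w\rangle+\frac12Q(w)+o(\|w\|^2+m^2)$. Hence $w=o(m)$. □

**Lemma A.4.** *Suppose that $\rho$ is not Lipschitz.*

(i) *For fixed $a>1$, we have $B_\Delta(h)\ge(1-o(1))\,h\ell(ah)/\beta$.*

(ii) *If $\rho$ is Lipschitz on some interval $[0,2y_0]$ with $y_0>0$, then for fixed $0<a<1$ we have $B_\Delta(h)\le(1+o(1))\,h\ell(ah)/\beta$.*

**Proof.** By Lemma A.2, $\ell(ah)\to\infty$. For (i), apply Lemma A.3 to a fixed $\xi$ and one contact $(y,\sigma,ahK(y))$ with $\sigma\sim\ell(ah)$. Condition (A.5) holds because $\langle k,w\rangle^2\le K(y)Q(w)$.

For (ii), let $(u,s)$ be a solution for $G=\Delta_x$. Put $D(v)=d(x;v,s)$ and $y=D(u)$. If $y\le y_0$ or $y\ge c_0+1$, then (A.2) with $v=0$ gives $u=O(h)$, which is $o(h\ell(ah))$.

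In the remaining range, $D$ is smooth near $u$ with uniformly bounded derivatives, and $n=-\nabla D(u)=k(y,\xi)+o(1)$ for a unit vector $\xi$. By (A.2), $M(v,s)\ge M(u,s)$ whenever $D(v)<y$. Hence $\nabla_uM(u,s)=\mu n$ for some $\mu\ge0$. Lemma A.1 gives $\mu=O(\sqrt h)$ and $\|t\|=(1+o(1))\mu/\beta$. We may assume $\mu>0$.

Along the line $v=u-\tau H^{-1}n/\langle n,H^{-1}n\rangle$ we have $r=D(v)-y=\tau+O(\tau^2)$ and
$$M(v,s)-M(u,s)=-\mu r+(1+\varepsilon)\frac{r^2}{2K(y)},$$
where $\varepsilon\to0$ uniformly as $(r,h)\to0$. Put $\sigma=(1-h)\mu/h$. By (A.2) there is a fixed $r_0>0$ such that, for small $h$ and $|r|\le r_0$,
$$\rho((y+r)+)\ge\rho(y)+\sigma r-\frac{r^2}{2ahK(y)}.$$
For $|r|>r_0$ the right side is negative, because $\sigma=O(h^{-1/2})$. So the inequality holds for all $r$. Taking limits from the left in $r$ yields (A.3), and hence $\sigma\le\ell(ah)$. □

**Proof of Theorem 3.2.** Take $v=0$ in (A.2). Points with $\|x\|>c_0+1$ contribute equally to both sides, so $\|u\|^2\le Ch\,\omega(C\|u\|)$. Write $\delta=\delta(h)$. If $\|u\|\ge\delta$, then
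$$h\,\omega(C\|u\|)\le C(\|u\|/\delta)\,h\,\omega(2\delta)\le C\|u\|\delta.$$
Hence $B(h)=O(\delta)$. If $\rho$ is not Lipschitz, Lemmas A.2 and A.4(i) give $B_\Delta(h)\ge\delta/C$ and $\delta/h\to\infty$.

Now suppose that $\rho$ has finite Lipschitz constant $L_\rho=\operatorname{ess\,sup}\psi$. Take $v=((1-\tau)t,A)$ in (A.2), divide by $\tau$ and let $\tau\downarrow0$. This gives
$$(\beta+o(1))\|t\|^2\le(1+o(1))hL_\rho\|t\|.$$
Theorem 3.1 gives $\liminf B_\Delta(h)/h\ge L_\rho/\beta$. This proves (ii), and also the remaining case of (i), since $\delta\sim hL_\rho$. □

**Proof of Theorem 4.1.** We may assume that $\rho$ is Lipschitz on $[0,2y_0]$ but not on $\mathbb R$. Fix $0<m<\frac14$ and put $a=1-m/2$. Choose contacts
$$(y_1,\sigma_1,ahK(y_1))\quad\text{and}\quad(y_2,\sigma_2,2mhK(y_2)),$$
with $\sigma_1\sim\ell(ah)$ and $\sigma_2\sim\ell(2mh)$. Both slopes tend to infinity, so eventually $y_1,y_2\ge y_0$.

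For unit vectors with $\xi_1^T\xi_2=\chi$, the vectors $k_i=k(y_i,\xi_i)$ satisfy
$$\langle k_1,H^{-1}k_2\rangle=\frac{\chi}{\beta}+\frac{y_1y_2}{\gamma}\Big(\chi^2-\frac1p\Big).$$
The right side vanishes at some $\chi\in(0,1)$, and this root satisfies
$$\chi\ge\chi_0=\min\{(2p)^{-1/2},\ \beta y_0^2/(2p\gamma)\}.$$
Choose $\xi_1,\xi_2$ accordingly, and give the two contacts probabilities $1-m$ and $m$. By Bessel's inequality, the left side of (A.5) is at most $\max\{(1-m)/a,\frac12\}\,Q(w)$. So Lemma A.3 applies, and projection on $\xi_1$ gives
$$B(h)\ge(1-o(1))\frac h\beta\big\{(1-m)\ell(ah)+\chi_0m\,\ell(2mh)\big\}.$$

If $B\sim B_\Delta$, comparison with Lemma A.4(ii) yields $\limsup\ell(2mh)/\ell(ah)\le1/\chi_0$. Since $m$ is arbitrary,
$$\limsup_{h\downarrow0}\ell(\mu h)/\ell(h)\le1/\chi_0$$
for every small $\mu>0$. Iteration gives $\ell(h)=O(h^{-\varepsilon})$, where $\varepsilon=\log(2/\chi_0)/\log(1/\mu)$ can be made arbitrarily small.

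By Lemma A.2, $\delta(h)<r$ for $r=Ch^{1-\varepsilon}$. Hence $\omega(r)<r^2/h=O(r^{2-1/(1-\varepsilon)})$, which proves the theorem. □

**Proof of Theorem 4.2.** Here $\gamma=2c^2\beta/(p+2)$, so $\beta K(c)=N_p$. The contacts are exactly the triples $(c,\sigma,\lambda)$ with $\lambda\sigma^2\le2$. Hence $\ell(h)=(2\beta/(hN_p))^{1/2}$, and Lemma A.4 with $a\to1$ gives the formula for $B_\Delta$. Taking $v=0$ in (A.2) gives $Q(u)\le(2+o(1))h$, which is the upper bound for $B$.

For the lower bound, let $\xi=(\nu,\sqrt{1-\nu^2}\,\zeta)$, where $0<\nu<1$ and $\zeta$ is uniform on the unit sphere of $\mathbb R^{p-1}$. For $w=(t,A)$, write $t=(t_1,t_\perp)$ and
$$A=\begin{pmatrix}a&g^T\\ g&A_0-a\mathbf I/(p-1)\end{pmatrix},\qquad\operatorname{tr}A_0=0.$$
Then
$$\mathbb E\langle k(c,\xi),w\rangle^2=\Big(\nu t_1+ca\frac{p\nu^2-1}{p-1}\Big)^2+\frac{1-\nu^2}{p-1}\|t_\perp+2c\nu g\|^2+\frac{2c^2(1-\nu^2)^2}{p^2-1}\operatorname{tr}A_0^2,$$
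$$\frac{Q(w)}\beta=\Big(t_1^2+\frac{2pc^2a^2}{(p+2)(p-1)}\Big)+\Big(\|t_\perp\|^2+\frac{4c^2\|g\|^2}{p+2}\Big)+\frac{2c^2}{p+2}\operatorname{tr}A_0^2.$$

Put $\nu^2=q/(p-1+q)$. By the Cauchy–Schwarz inequality, the three ratios of corresponding terms are at most $\nu^2$ times
$$1+\frac{(p-1)(p+2)(q-1)^2}{2pq(p-1+q)},\qquad\frac1q+\frac{p+2}{p-1+q},\qquad\frac{(p-1)(p+2)}{q(p+1)(p-1+q)}.$$
For $q=13/5$ and every $p\ge2$, these are at most $97/65$, $175/117$ and $5/13$. All three are below $3/2$. So (A.5) holds with $\lambda=3h\nu^2/(2\beta)$. With $\sigma=(2/\lambda)^{1/2}$, Lemma A.3 gives $\|t\|\sim h\sigma\nu/\beta=(4h/(3\beta))^{1/2}$. □

From now on $h$ is fixed and $p\to\infty$. Constants may depend on $h$ but not on $p$. We write $\varepsilon_p$ for any quantity that is $O(p^{-j})$ for every $j$, uniformly over the ellipsoids considered.

Let $R_n(\pi)$ be the radius of the centred ball in $\mathbb R^n$ with standard normal probability $\pi$. As in Lemma A.1, we have the following fact.

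**(I)** An ellipsoid in $\mathbb R^n$ with normal probability at least $\pi$ has product of semi-axes at least $R_n(\pi)^n$, with equality only for that ball.

We also use the Edgeworth expansion and the local limit theorem for $\chi^2_n$ (Feller, 1971, Chapter XVI). With $z_\pi$ the normal quantile, they give, uniformly for $\pi$ in compact subsets of $(0,1)$,
$$R_n(\pi)^2=n+z_\pi\sqrt{2n}+\tfrac23(z_\pi^2-1)+o(1),$$
and consequently
$$\log R_n(\pi)^n=\frac n2\log n+z_\pi\sqrt{\frac n2}-\frac{z_\pi^2+2}{6}+o(1),\qquad\frac{d}{d\pi}\log R_n(\pi)^n\asymp\sqrt n. \tag{A.6}$$
Put $V=R_p(1-\alpha)^p$, $W=R_{p-1}(\alpha)^{p-1}$ and $L=V/W$. By (A.6),
$$L\sim\sqrt{ep}\;e^{z\sqrt{2p}}. \tag{A.7}$$

For an ellipsoid $E$ we use coordinates along its axes. We denote its centre by $t$ and its semi-axes by $a_1\ge\dots\ge a_p$, and put $v(E)=a_1\cdots a_p$. Thus
$$\mathcal E=\{E:\Phi(E)\ge\alpha,\ v(E)\le V\}.$$
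This class is compact. Its members have $a_p\ge1/C$, and for large $p$ they meet the ball $\{\|x\|\le p\}$, so that $\|t\|\le a_1+p$. Call $E\in\mathcal E$ *long* if $a_1\ge L/p^3$. If $E\in\mathcal E$ is not long, then
$$\|t\|=O(L/p^3),\qquad a_1/a_p=O(L/p^3). \tag{A.8}$$

**Lemma A.5.**

(i) *Let $E$ be long and put $\tau=(|t_1|-p)_+/a_1$. Then $\tau<1$ and*
$$\|t\|=a_1\tau+O(p^4),\qquad a_2\cdots a_p\ge(1+\varepsilon_p)\,W(1-\tau^2)^{-(p-1)/2}.$$

(ii) *For $a\ge L/p^4$ and $0\le\tau\le\frac12$ there is an ellipsoid $N(a,\tau)$ with centre $a\tau e_1$ and semi-axis $a$ along $e_1$, such that*
$$\Phi(N(a,\tau))\ge\alpha,\qquad v(N(a,\tau))=(1+\varepsilon_p)\,aW(1-\tau^2)^{-(p-1)/2}.$$

**Proof.** (i) Project $E$ on the last $p-2$ coordinates. By (I) and (A.6), $a_3\cdots a_p\ge W/(C\sqrt p)$. Hence $a_2\le C\sqrt p\,L/a_1=O(p^4)$. Since $\|(t_2,\dots,t_p)\|\le a_2+p$, the first relation follows.

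The part of $E$ with $|x_1|\le p$ has probability at least $\alpha+\varepsilon_p$. Its projection on the last $p-1$ coordinates lies in an ellipsoid with semi-axes $(1-\tau^2)^{1/2}a_i$, $i\ge2$. So $\tau<1$, and (I) and (A.6) give the second relation.

(ii) Put $\alpha'=\alpha/\Phi\{|x_1|\le p\}$, and take all other semi-axes equal to $R_{p-1}(\alpha')\{1-(\tau+p/a)^2\}^{-1/2}$. The ellipsoid then contains the product of $[-p,p]$ with the centred ball of radius $R_{p-1}(\alpha')$, which has probability $\alpha$. The volume follows from (A.6). □

**Lemma A.6.** *For large $p$, every long $E^*\in\mathcal E$ is an MVE of $(1-h)\Phi+hG$, where $G$ is uniform on the vertices of a parallelepiped inscribed in $E^*$. It is the only MVE if $v(E^*)<V$.*

**Proof.** Let $\xi$ be uniform on $\{-1,1\}^p/\sqrt p$, or on the image of this set under a rotation by $45^\circ$ in the first two coordinates. The values of $\sqrt p\,\xi_1$ are $\{\pm1\}$ in the first case and $\{0,\pm\sqrt2\}$ in the second. Every real number has distance more than $\frac15$ from one of these two sets. So for one of the two choices, the point
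$$x=t+\operatorname{diag}(a_1,\dots,a_p)\,\xi\in\partial E^*$$
always has $|x_1|\ge a_1/(5\sqrt p)$. Let $G$ be its law. Then $E^*$ is feasible.

Let $E\ne E^*$ be an ellipsoid with $v(E)\le v(E^*)$. We first show that
$$G(E)\le1-\frac1{324}. \tag{A.9}$$
In terms of $\xi$, the set $E$ is $\{\|U(\xi-m)\|\le1\}$, with $U$ positive definite, $\det U\ge1$ and $(U,m)\ne(\mathbf I,0)$. The following step is the one behind John's (1948) characterization of extremal ellipsoids. By the inequality of arithmetic and geometric means,
$$\mathbb E\|U(\xi-m)\|^2=\frac1p\operatorname{tr}U^2+\|Um\|^2>1.$$
Let $Y$ be $\|U(\xi-m)\|^2$ minus its mean. If $Y\equiv0$, then $G(E)=0$. Otherwise we use that $Y$ is a polynomial of degree at most two in independent signs, so that $\mathbb EY^4\le81(\mathbb EY^2)^2$ (Bonami, 1970). Hölder's inequality gives $\mathbb E|Y|\ge\|Y\|_2/9$. Since $\frac12\mathbb E|Y|=\mathbb EY_+\le\|Y\|_2\,\mathbb P(Y>0)^{1/2}$, we obtain (A.9).

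Now suppose that $E$ is also feasible, so that $E\in\mathcal E$. If $G(E)>0$, then $E$ contains a point of norm at least $a_1/(5\sqrt p)$ and a point of norm at most $p$. Its longest semi-axis is then at least $L/p^4$, and the product of the others is at most $p^4W$. Projecting along the longest axis and using (I) and (A.6), we get $\Phi(E)\le\alpha+o(1)$. With (A.9) this gives
$$(1-h)\Phi(E)+hG(E)\le\frac12-\frac h{324}+o(1),$$
a contradiction. Hence $G(E)=0$ and $\Phi(E)\ge1-\alpha$. By (I), $v(E)\ge V$, which proves both assertions. □

For the condition number we need one more estimate. Let $T(q)$ be the $\alpha$-quantile of $\chi^2_{p-2}+qX^2$, where $X$ is an independent standard normal variable. Put $J(q)=(T(q)/T(1))^{(p-1)/2}$. Note that $T(1)^{(p-1)/2}=W$ and $T(1)\sim p$.

**Lemma A.7.** *We have $J(q)\to e^{(q-1)/2}$ uniformly on bounded subsets of $[1,\infty)$, and $J(q)\ge q^2/C$ for all $q\ge1$ and large $p$. For $E\in\mathcal E$, let $\bar a$ be the geometric mean of $a_2,\dots,a_{p-1}$ and put $q=\bar a^2/a_p^2\ge1$. Then*
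$$\bar a^2\ge T(q),\qquad a_2\cdots a_p\ge WJ(q)q^{-1/2}. \tag{A.10}$$

**Proof.** Let $g_p$ be the density of $\chi^2_{p-2}$. By the local limit theorem, $g_p\le C/\sqrt p$ everywhere, and $g_p\ge1/(C\sqrt p)$ within distance $\sqrt p$ of $T(0)$. Also $g_p(T(0)+x)/g_p(T(0))\to1$ locally uniformly in $x$. By dominated convergence, uniformly for bounded $x$ and $q$,
$$\mathbb P\{\chi^2_{p-2}+qX^2\le T(0)+x\}=\alpha+g_p(T(0))\,(x-q+o(1)). \tag{A.11}$$
So $T(q)=T(0)+q+o(1)$, which gives the limit of $J$.

For $0\le x,q\le\sqrt p$, considering the event $|X|\ge1$ shows that the left side of (A.11) is at most $\alpha+(Cx-q/C)/\sqrt p$. Hence $T(q)\ge T(0)+q/C$ and $J(q)\ge e^{q/C}/C$ for $1\le q\le\sqrt p$. As $J$ is increasing, this gives $J(q)\ge q^2/C$ for $q\le p^2$. For $q>p^2$, the bound $T(q)\ge q/C$ gives $J(q)\ge(\sqrt q/C)^{(p-1)/2}\ge q^2$.

Finally, project $E$ on the last $p-1$ coordinates and move the centre to the origin. Centring a symmetric convex set does not decrease its normal probability (Anderson, 1955). Conditioning on the last coordinate and applying (I) gives $\alpha\le\mathbb P\{\chi^2_{p-2}+qX^2\le\bar a^2\}$. Since $a_2\cdots a_p=\bar a^{p-1}q^{-1/2}$, this proves (A.10). □

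**Proof of Theorem 5.1.** Let $\eta>0$ be small and fixed; it is sent to zero after $p\to\infty$.

*The centre.* For long $E$, Lemma A.5(i) and $v(E)\le V$ give
$$\|t\|\le(1+\varepsilon_p)L\,\tau(1-\tau^2)^{(p-1)/2}+O(p^4).$$
The function of $\tau$ is maximal at $\tau=p^{-1/2}$, where it is asymptotic to $(ep)^{-1/2}$. Conversely, $N((1-\eta)L/\sqrt e,\,p^{-1/2})$ belongs to $\mathcal E$ and has $v<V$. In view of (A.8),
$$\max_{\mathcal E}\|t\|\sim L/\sqrt{ep},$$
and every maximizer is long.

*The condition number.* By (A.10), $a_1\le Lq^{1/2}/J(q)$ and $a_p\ge(T(1)/q)^{1/2}$. Lemma A.7 therefore gives
$$\frac{a_1}{a_p}\le\frac{L}{\sqrt{T(1)}}\,\sup_{q\ge1}\frac q{J(q)}\sim\frac{2L}{\sqrt{ep}},$$
because $qe^{-(q-1)/2}$ is maximal at $q=2$. Conversely, take the centred ellipsoid with
$$a_1=(1-\eta)\sqrt{2/e}\,L,\qquad a_2^2=\dots=a_{p-1}^2=2a_p^2=T(2)+\eta.$$
By (A.11), its part with $|x_1|\le p$ has probability at least $\alpha$ for large $p$. Also $v/V\to(1-\eta)e^{\eta/2}<1$. Hence $\max_{\mathcal E}(a_1/a_p)^2\sim4L^2/(ep)$, and again every maximizer is long.

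Every MVE belongs to $\mathcal E$, and by Lemma A.6 the maximizers are MVEs. This proves (i) and, by (A.7), the formulas for $B$ and $\Gamma$.

*Point masses.* Let $E$ be an MVE for $G=\Delta_x$, and suppose that $E$ is long. If $x\notin E$, then (I) forces $E$ to be the centred ball with probability $1-\alpha$, which is not long. So $x\in E$ and $\|x\|\le\|t\|+a_1$.

Choose $a$ such that
$$a(1+1/p)=\|t\|+a_1=(1+\varepsilon_p)\,a_1(1+\tau),$$
with $\tau$ as in Lemma A.5(i). Rotate $N(a,1/p)$ about the origin so that it points towards $x$. It then contains $x$, so it is feasible and $v(E)\le v(N(a,1/p))$. With $g(\tau)=(1+\tau)(1-\tau^2)^{(p-1)/2}$, Lemma A.5 gives
$$(1+\varepsilon_p)\frac{1+\tau}{g(\tau)}\le\frac{a_2\cdots a_p}{W}\le(1+\varepsilon_p)\frac{1+\tau}{g(1/p)}.$$

The function $\log g$ is maximal at $1/p$, and its second derivative is at most $-(p-1)$. It follows that $\tau=1/p+\varepsilon_p$ and $a_2\cdots a_p\sim W$. Since $e^{q-1}>q$ for $q>1$, Lemma A.7 forces $q\to1$, and hence $a_p\sim\sqrt p$. Thus, uniformly over long solutions,
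$$\|t\|\sim a_1/p,\qquad(a_1/a_p)^2\sim a_1^2/p,\qquad(1-o(1))\|x\|\le a_1\le(1+o(1))L. \tag{A.12}$$
Together with (A.8), this gives $B_\Delta\le(1+o(1))L/p$ and $\Gamma_\Delta\le(1+o(1))L^2/p$.

Finally, let $x=(1-\eta)Le_1$. Then $N(\|x\|,0)$ is feasible and has $v<V$, so every MVE contains $x$. Every MVE also meets $\{\|x\|\le p\}$, and is therefore long. Now (A.12) gives the matching lower bounds, and (A.7) completes the proof. □

**Proof of Corollary 5.2.** Fix a large $p$ and let $\rho=\mathbf 1\{y>c\}$ be the MVE loss. Let $\rho_j$ be the mixture of a biweight with cutoff $2c$ and a smooth nondecreasing function that rises from $0$ to $1$ on $[c-1/j,c+1/j]$, with weights $1/j$ and $1-1/j$. Rescale the argument so that $b=\frac12$; the scale factors tend to one. For large $j$, the even extension of $\rho_j$ is twice continuously differentiable, and $\rho_j$ increases strictly until it becomes constant. So it satisfies (R1)–(R3). If $y_j\to y$, then
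$$\rho(y)\le\liminf\rho_j(y_j)\le\limsup\rho_j(y_j)\le\rho(y+). \tag{A.13}$$

Let $G_j$ be either a fixed $G$, or $\Delta_{x_j}$ with $x_j$ convergent in $\mathbb R^p\cup\{\infty\}$. As in Lemma A.1, the $\rho_j$-solutions at $(1-h)\Phi+hG_j$ stay in a compact set. By (A.13) and Fatou's lemma, each limit point is feasible for the limiting MVE problem. It is also optimal. Indeed, a strict dilation of a feasible ellipsoid has larger normal probability, so by (A.13) it is feasible for $\rho_j$ and $G_j$ when $j$ is large. If $x_j\to\infty$, the limiting solution is the centred ball.

It follows that the point mass bias of $\rho_j$ has limit superior at most that of the MVE. Next take $G$ from Lemma A.6 for $E^*=N((1-\eta/2)L/\sqrt e,\,p^{-1/2})$. This ellipsoid is the unique MVE, so the maximum bias of $\rho_j$ has limit inferior at least $(1-\eta/2)L/\sqrt{ep}$. The point mass bias of the MVE is $(1+o(1))L/p$, and the corollary follows by taking $j$ large. □
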